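# Optimal one-pass approximation of stochastic integrals with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong approximation by algorithms that read the driving Wiener process once, in the order of time, and keep one of $M$ states ($\log_2M$ bits) between consecutive steps. The number format, the rounding rule and the computations within a step are arbitrary.

Consider any Malliavin differentiable $\mathbb R^d$-valued Itô integral whose integrand has rank $d$ on a set of positive measure. We prove that, for large $n$, every such algorithm that reads the Wiener increments in $n$ equal steps has $L^2$ error at least $c\min\{1,\sqrt n\,M^{-1/d}\}$. Thus the square-root accumulation of rounding errors cannot be avoided. For every globally Lipschitz SDE with continuous coefficients whose diffusion matrix has rank $d$ at the final time with positive probability, the minimal error is, up to constants and for large $n$, the sum of this term and the classical minimal discretization error. For continuous deterministic integrands of full rank we find the exact asymptotic constant. Finally, for $\varrho$-Hölder integrands in the analytic noise model with smooth noise in the Wiener process, the minimal error is $\Theta(n^{-\varrho}+\delta_1+\delta_2+M^{-2\varrho/(2\varrho+1)})$.

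**Key words:** Wiener process, finite precision, rounding errors, minimal error, analytic noise model, quantization

**Mathematics Subject Classification:** 68Q25, 65C30, 65G50.

## 1. Introduction

This paper is concerned with the number of bits needed to compute an Itô integral

$$\mathcal I(X,W)=\int_0^1X(t)\,dW(t),$$

or the final value of the solution of an SDE, with a given mean-square error. A time-stepping method carries a running value from one step to the next, and a computer rounds this value in every step. A finer mesh reduces the discretization error but adds roundings. We ask for the best balance that any method can achieve.

Motivated by low-precision arithmetic on GPUs, Kałuża, Morkisz and Przybyłowicz [12] introduced the analytic noise model, in which values of $X$ and $W$ are known with precisions $\delta_1$ and $\delta_2$. For smooth noise they bounded the error of the Riemann–Maruyama quadrature by $C(n^{-\varrho}+\delta_1+\delta_2)$. The model was extended to SDEs in [3, 13]. In these papers only the data are inexact, and the algorithm stores exact real numbers.

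Rounding of the stored values has been analyzed for particular methods. The rule that $n$ roundings produce an error proportional to $\sqrt n$ goes back to Brouwer [6]. It was studied for the Euler–Maruyama scheme under probabilistic models of rounding in [2, 17], and for stochastic rounding in [9]. Upper bounds of this form are also known for recursive quantization [15, 16]. These results do not say whether the factor $\sqrt n$ is necessary. One could change the number format in every step, use compensated summation, or divide the bits among several accumulators that are merged from time to time.

We treat all these possibilities at once. An algorithm makes one pass over a deterministic mesh, and its only restriction is that it keeps one of $M$ states between steps. Our results are the following.

- Let $F$ be a Malliavin differentiable Itô integral in $\mathbb R^d$ whose integrand has rank $d$ on a set of positive measure. For large $n$, every algorithm that reads Wiener increments in $n$ equal steps has error at least $c\min\{1,\sqrt n\,M^{-1/d}\}$. This holds even if it sees all increments within the current step, and hence all iterated integrals over that step (Theorem 1).
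- For each globally Lipschitz SDE satisfying a rank condition at the final time, this term and the minimal discretization error determine the minimal error up to constants (Theorem 2). If the discretization error has exact order $n^{-\alpha}$, then accuracy $\varepsilon$ on equidistant meshes takes $d(1+\frac1{2\alpha})\log_2(1/\varepsilon)+O(1)$ bits.
- For continuous deterministic integrands of full rank we obtain the exact constant when $n\to\infty$ and $\sqrt n\,M^{-1/d}\to0$ (Theorem 3). For $W(1)$ the minimal error is asymptotic to $(\sqrt3\,\pi/4)^{1/2}\sqrt n/M$.
- In the smooth noise model of [12], where current values of $X$ and $W$ are supplied and the mesh is arbitrary, we find the worst-case minimal error in terms of $n,\delta_1,\delta_2$ and $M$ (Theorem 4).

The closest lower bound that we know is due to Yang, Grover and Kar [19]. They showed that distortions add up when a sum of Gaussian variables is passed through a network, and Lemma 1 below is a version of their identity. In our normalization, their bound on $\log M$ contains a correction of order $ne^2$, where $e$ is the error. It therefore gives the square-root law for $W(1)$ when $M$ is at least of order $n$, so that the total error is no larger than one increment. For coin flips, Braverman, Garg and Woodruff [4] proved that computing the majority with large constant advantage takes $\Omega(\log n)$ bits; see also [5]. Their idea of dividing the information in the state over the past is used in Theorem 4.

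The difficulty in Theorem 1 is that an algorithm might keep its running value in a few small clusters, where rounding is cheap. We show that it cannot. The law of the running value solves a heat equation whose source is the double divergence of a small measure. A weak-type Calderón–Zygmund estimate and positivity then force this law to be nearly Gaussian in total variation. This combination comes from geometric measure theory, where it was used by Allard [1] and by De Philippis and Rindler [10].

Section 2 describes the model. Upper bounds are given in Section 3, the general lower bound in Section 4, and the optimality results in Section 5.

## 2. Preliminaries

Let $W$ be an $m$-dimensional Wiener process. Except in the analytic noise model, $\{\Sigma_t\}$ is its augmented natural filtration. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r(\Omega)$ norm, and $\operatorname{vol}$ for Lebesgue measure. The density of $N(0,\Gamma)$ is $\gamma_\Gamma$, and densities are identified with measures.

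Let $\mathbb D^{1,2}$ be the space of square integrable functionals of $W|_{[0,1]}$ with a square integrable Malliavin derivative. Each $\mathbb R^d$-valued $F\in\mathbb D^{1,2}$ has the Clark–Ocone representation [14]

$$F=\mathbb EF+\mathcal I(X,W),\qquad X(t)=\mathbb E(D_tF\mid\Sigma_t)\in\mathbb R^{d\times m}.\tag{1}$$

We also consider equations in $\mathbb R^d$,

$$dY(t)=a(t,Y(t))\,dt+b(t,Y(t))\,dW(t),\qquad Y(0)=y_0,\tag{2}$$

where $a,b$ are always continuous, and Lipschitz in $y$ uniformly in $t$. Then $Y$ has bounded moments of all orders and $Y(1)\in\mathbb D^{1,2}$, see [14, Theorem 2.2.1].

For a deterministic mesh $\pi:0=t_0<\dots<t_n=1$ put $h_k=t_k-t_{k-1}$, $|\pi|=\max_kh_k$ and $\Delta W_k=W(t_k)-W(t_{k-1})$. An *$M$-state algorithm* with inputs $\xi_1,\dots,\xi_n$ is a recursion

$$Z_0=1,\qquad Z_k=\varphi_k(Z_{k-1},\xi_k,\zeta)\in\{1,\dots,M\},$$

with output $\psi(Z_n,\zeta)$. The maps $\varphi_k,\psi$ are arbitrary measurable maps, and $\zeta$ is a source of randomness independent of the data. For a fixed problem some value of $\zeta$ does at least as well as the average. In lower bounds for a fixed problem we may therefore omit $\zeta$.

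We use three kinds of input.

*Increments.* Here $t_k=k/n$ and $\xi_k=\Delta W_k$. The infimum of $\|F-\psi(Z_n,\zeta)\|_2$ is denoted by $e_{n,M}(F)$. Without a memory restriction it becomes the classical minimal error
$$e_{n,\infty}(F)=\|F-\mathbb E(F\mid\Delta W_1,\dots,\Delta W_n)\|_2 .$$

*Path segments.* Here $\pi$ is arbitrary and $\xi_k=W^{(k)}:=(W(t)-W(t_{k-1}))_{t\in[t_{k-1},t_k]}$. The infimum is denoted by $e^*_{\pi,M}(F)$. For the equidistant mesh, $e^*_{\pi,M}\le e_{n,M}$. In these two settings $F$ is known to the algorithm as a functional.

*Analytic noise* [12]. Let $d=m=1$, $\varrho\in(0,1]$, $2\le r<q<\infty$, $L>0$, $s\ge0$ and $\delta_1,\delta_2\in[0,1]$. The class $F_L^{\varrho,r,q}$ consists of progressively measurable processes with $\|\sup_t|X(t)|\|_q\le L$ and $\|X(t)-X(t')\|_r\le L|t-t'|^\varrho$. The available processes are

$$\tilde X(t)=X(t)+\delta_1p_X(t,X(t)),\qquad\tilde W(t)=W(t)+\delta_2p_W(t,W(t)).$$

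Here $p_X$ is Borel with $|p_X(t,y)|\le1+|y|$. The function $p_W\in C^{1,2}$ has $|\partial_tp_W|$, $|\partial_yp_W|$, $|\partial_y^2p_W|$ bounded by $1+|y|^s$ (by $1$ if $s=0$). The input $\xi_k$ consists of the values of $\tilde X$ and $\tilde W$ at $t_{k-1}$ and $t_k$. The error is the supremum of $\|\mathcal I(X,W)-\psi(Z_n,\zeta)\|_r$ over $X,p_X,p_W$. Its infimum over all $M$-state algorithms and all meshes with at most $n$ steps is denoted by $e^{(r)}_{n,M}(\delta_1,\delta_2)$.

Constants $c,C>0$ may change from line to line. They never depend on the mesh, $M$, $\delta_1$, $\delta_2$ or the algorithm.

For a finite measure $\nu$ on $\mathbb R^d$ let

$$D_M(\nu)=\min_{\#S\le M}\int\operatorname{dist}(x,S)^2\,d\nu(x).$$

Pierce's lemma and Zador's theorem (see [15, Theorem 2.1]) give

$$D_M(\nu)\le CM^{-2/d}\,\nu(\mathbb R^d)^{1/2}\Big(\int|x|^4d\nu\Big)^{1/2},\tag{3}$$

$$\lim_{M\to\infty}M^{2/d}D_M(\gamma_\Gamma)=J_d(\det\Gamma)^{1/d},\qquad J_d=2\pi Q_d(1+2/d)^{1+d/2}.\tag{4}$$

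Here $Q_d$ is the corresponding limit for the uniform law on $[0,1]^d$. In particular $Q_1=1/12$ and $J_1=\sqrt3\,\pi/2$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $F$ be a square integrable function of them. Let $Z_0$ be constant and $Z_k=\varphi_k(Z_{k-1},\xi_k)$, with any state space. Put*

$$F_k=\mathbb E(F\mid\xi_1,\dots,\xi_k),\quad A_k=\mathbb E(F\mid Z_k),\quad V_k=\mathbb E(F\mid Z_{k-1},\xi_k),\quad\varepsilon_k=F_k-A_k.$$

*Then $\mathbb E(V_k\mid Z_k)=A_k$ and $\mathbb E(V_k\mid Z_{k-1})=A_{k-1}$. Moreover,*

$$\|\varepsilon_k-\varepsilon_j\|_2^2=\|\varepsilon_k\|_2^2-\|\varepsilon_j\|_2^2\qquad(j\le k),\tag{5}$$

$$\|F-A_n\|_2^2=\sum_{k=1}^n\|(F_k-F_{k-1})-(V_k-A_{k-1})\|_2^2+\sum_{k=1}^n\|V_k-A_k\|_2^2.\tag{6}$$

**Proof.** The first assertion is the tower property. By independence, $\mathbb E(\varepsilon_j\mid Z_j,\xi_{j+1},\dots,\xi_n)=0$. Hence $\varepsilon_j$ is orthogonal to $A_k-A_j$. It is also orthogonal to $F_k-F_j$, which gives (5). Next,
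$$\varepsilon_k-\varepsilon_{k-1}=(F_k-V_k-\varepsilon_{k-1})+(V_k-A_k).$$
Both $F_k-V_k$ and $\varepsilon_{k-1}$ are orthogonal to functions of $(Z_{k-1},\xi_k)$, so the two brackets are orthogonal. Summing over $k$ and using (5), we obtain (6). ∎

The output $A_n$ is the best one for given states. We think of $V_k$ and $A_k$ as the running value before and after the $k$th rounding.

## 3. Rounded Riemann–Maruyama quadrature and recursive quantization

We begin with the analytic noise model. For $t_k=k/n$ let

$$S_k=\sum_{i=1}^k\tilde X(t_{i-1})\big(\tilde W(t_i)-\tilde W(t_{i-1})\big).$$

By [12, Theorem 1(i)],

$$\|\mathcal I(X,W)-S_n\|_r\le C(n^{-\varrho}+\delta_1+\delta_2).\tag{7}$$

**Proposition 1.** *For all $n,M$ there is an $M$-state algorithm whose output differs from $S_n$ by at most $C\sqrt n/M$ in $L^r$, uniformly in $X,p_X,p_W$.*

**Proof.** Fix $p\in(r,q)$ and put $\kappa=p/r$. By the Itô formula,

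$$S_k=\int_0^{t_k}\hat X\,(1+\delta_2\partial_yp_W)\,dW+\delta_2\int_0^{t_k}\hat X\,(\partial_t+\tfrac12\partial_y^2)p_W\,dt,$$

where $\hat X$ is a step process with $|\hat X|\le1+2\sup|X|$. The Burkholder and Hölder inequalities give $\|\max_k|S_k|\|_p\le C$.

Let $u=K/M$, with $K$ chosen below, and let $\eta=u\sqrt n$. If $\eta>1$, the output $0$ suffices. Otherwise put $R=\eta^{-1/(\kappa-1)}$ and define

$$x_0=0,\qquad x_{i+1}=\min\{R,\;x_i+u(1+x_i)^\kappa\}.$$

For $0\le x\le R$ we have

$$u(1+x)^\kappa\le2^{\kappa-1}n^{-1/2}(1+x).\tag{8}$$

Thus the integral of $(1+x)^{-\kappa}$ over every gap except the last is at least $cu$. The points $\pm x_i$, together with one overflow state, therefore number at most $C_\kappa/u$. We take $K=C_\kappa$.

The algorithm starts from $0$. In step $k$ it adds $S_k-S_{k-1}$ to the stored value and obtains a number $v_k$. If $|v_k|>R$, it stays in the overflow state and finally outputs $0$. Otherwise it rounds $v_k$ at random, without bias, to one of the two neighbouring grid points. If no overflow occurs, it outputs the last stored value.

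Let $\rho_k$ be the rounding errors, set to zero from an overflow on. Extend the definition of $v_k$ to all $k$ by $v_k=S_k+\sum_{i<k}\rho_i$. Conditionally on the data, the $\rho_k$ are martingale differences. By construction and (8),

$$|\rho_k|\le u(1+|v_k|)^\kappa,\qquad|\rho_k|\le Cn^{-1/2}(1+|v_k|).$$

By the second bound and Burkholder's inequality, $y_k=\|\max_{i\le k}|v_i|\|_p^2$ satisfies $y_k\le C+Cn^{-1}\sum_{i<k}y_i$. Hence $y_n\le C$. The first bound now gives $\|\sum_k\rho_k\|_r\le C\eta$.

An overflow has probability at most $CR^{-p}$. By Hölder's inequality its contribution to the error is at most $C\|S_n\|_pR^{-(\kappa-1)}\le C\eta$. ∎

For SDEs we use recursive quantization, as in [15, 16]. Given targets $Y_1,\dots,Y_n$, it forms $v_k=\mathbb E(Y_k\mid Z_{k-1},\Delta W_k)$. The state $Z_k$ is the index of the point nearest to $v_k$ in an optimal $M$-point set for the law of $v_k$. The approximation is $\hat Y_k=\mathbb E(Y_k\mid Z_k)$. Then

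$$\|v_k-\hat Y_k\|_2^2=D_M(\operatorname{law}v_k).\tag{9}$$

**Proposition 2.** *For every equation (2) there are $C,n_0$ such that, for $n\ge n_0$ and all $M$,*

$$e_{n,M}(Y(1))\le C\big(e_{n,\infty}(Y(1))+\sqrt n\,M^{-1/d}\big).$$

**Proof.** Take $Y_k=Y(t_k)$. Let $Y_k^y$ be the solution at time $t_k$ started from $y$ at time $t_{k-1}$, and put

$$\Psi_k(y,w)=\mathbb E(Y_k^y\mid\Delta W_k=w),\qquad\bar\Psi_k(y)=\mathbb EY_k^y.$$

The usual Gronwall estimates show that $\|Y_k^y-Y_k^{y'}\|_2^2\le(1+C/n)|y-y'|^2$ and that $\bar\Psi_k(y)-y$ is $C/n$-Lipschitz. Let

$$P_k=\Psi_k(Y_{k-1},\Delta W_k)=\mathbb E(Y_k\mid\Sigma_{t_{k-1}},\Delta W_k),\qquad\ell_k=\|Y_k-P_k\|_2^2.$$

Since $v_k$ is a conditional expectation,

$$\|Y_k-v_k\|_2^2\le\|Y_k-\Psi_k(\hat Y_{k-1},\Delta W_k)\|_2^2\le\ell_k+(1+C/n)\|Y_{k-1}-\hat Y_{k-1}\|_2^2.$$

Also $\|v_k\|_4\le\|Y_k\|_4\le C$. By orthogonality, (9) and (3), we get $\|Y_k-\hat Y_k\|_2^2\le\|Y_k-v_k\|_2^2+CM^{-2/d}$. Iteration gives

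$$e_{n,M}^2\le C\Big(\sum_k\ell_k+nM^{-2/d}\Big).$$

It remains to compare $\sum_k\ell_k$ with $e_{n,\infty}^2$. Let $N_k(H)$ be the $L^2$ distance of $H$ from the functions of $\Delta W_1,\dots,\Delta W_k$. This is a seminorm, and $N_k(g(H))\le\operatorname{Lip}(g)N_k(H)$. By orthogonality, and then by conditioning on $\Sigma_{t_{k-1}}$, for large $n$ we have

$$N_k(Y_k)^2=\ell_k+N_k(P_k)^2\ge\ell_k+N_{k-1}(\bar\Psi_k(Y_{k-1}))^2\ge\ell_k+(1-C/n)^2N_{k-1}(Y_{k-1})^2.$$

Thus $e_{n,\infty}^2=N_n(Y_n)^2\ge c\sum_k\ell_k$. ∎

## 4. Lower bounds

This section is devoted to the main result.

**Theorem 1.** *Let $F\in\mathbb D^{1,2}$ take values in $\mathbb R^d$. Assume that the integrand $X$ in (1) has rank $d$ on a set of positive $dt\otimes\mathbb P$ measure. Then there are $c,h_0>0$, depending on $F$, such that*

$$e^*_{\pi,M}(F)\ge c\min\{1,\;|\pi|^{-1/2}M^{-1/d}\}$$

*for all $M\ge1$ and all meshes with $|\pi|\le h_0$.*

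For $d=1$ the rank assumption says only that $F$ is not constant.

We use a distance of Zolotarev type between probability measures on $\mathbb R^d$:

$$\mathsf d(\nu,\nu')=\sup\Big\{\Big|\int\phi\,d\nu-\int\phi\,d\nu'\Big|:\ \phi\text{ a Schwartz function},\ |D^2\phi|\le1\Big\}.$$

In the setting of Lemma 1, Taylor's formula and $\mathbb E(V_k\mid Z_k)=A_k$ give

$$\mathsf d(\operatorname{law}A_k,\operatorname{law}V_k)\le\tfrac12\|V_k-A_k\|_2^2.\tag{10}$$

The next lemma converts smallness in this weak distance into smallness in total variation. Its constant does not depend on the mesh.

**Lemma 2.** *Let $\mathsf c(t)$ be measurable symmetric $d\times d$ matrices with $K^{-1}I\le\mathsf c(t)\le KI$, and let $\Gamma(t',t)=\int_{t'}^t\mathsf c$. Given a mesh and probability measures $\nu_0=\delta_0,\nu_1,\dots,\nu_{n-1}$, put*

$$u_k=\nu_{k-1}*\gamma_{\Gamma(t_{k-1},t_k)},\qquad\beta=\sum_{k=1}^{n-1}\mathsf d(\nu_k,u_k).$$

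*Then, with $C$ depending only on $d$ and $K$,*

$$\sum_{k=1}^nh_k\,\|u_k-\gamma_{\Gamma(0,t_k)}\|_{L^1}\le C\sqrt\beta.$$

**Proof.** Assume $\beta<\infty$, and extend $\mathsf c$ by $I$ outside $[0,1]$. Put $G_{t',t}=\gamma_{\Gamma(t',t)}$ for $t'<t$, and $G_{t',t}=0$ otherwise. For $f\in C_c^\infty(\mathbb R^{1+d})$ define

$$T_{ij}f(t,\cdot)=\int_{-\infty}^tG_{t',t}*\partial_i\partial_jf(t',\cdot)\,dt'.$$

After the Fourier transform in space, at frequency $\omega$ this operator is dominated by convolution in time with $|\omega|^2e^{-t|\omega|^2/(2K)}\mathbf 1_{t>0}$. Its $L^2$ norm is therefore at most $2K$.

Its kernel is $\mathsf k=\partial_i\partial_jG_{t',t}(x-y)$. With $\Delta=|t-t'|^{1/2}+|x-y|$, Gaussian bounds give

$$|\mathsf k|\le C\Delta^{-d-2},\qquad|\nabla_y\mathsf k|\le C\Delta^{-d-3},\qquad|\partial_{t'}\mathsf k|\le C\Delta^{-d-4}.$$

For the last bound, note that $G$ is locally Lipschitz in $t'$ off the diagonal, with $\partial_{t'}G=-\frac12\operatorname{tr}(\mathsf c(t')D^2G)$ a.e. These estimates imply Hörmander's condition for the parabolic distance. By the Calderón–Zygmund theorem [8, Chapter III; 18, Chapter I, §5], an $L^2$-bounded operator with such a kernel satisfies

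$$\operatorname{vol}\{|T_{ij}f|>\lambda\}\le C\|f\|_{L^1}/\lambda.\tag{11}$$

Apply the Hahn–Banach and Riesz theorems to the functional $D^2\phi\mapsto\int\phi\,d(\nu_k-u_k)$. They give signed measures $\Lambda^k_{ij}$, each of total variation at most $\mathsf d(\nu_k,u_k)$, such that

$$\nu_k-u_k=\sum_{i,j}\partial_i\partial_j\Lambda_{ij}^k$$

as tempered distributions. For $t\in(t_{k-1},t_k)$ put $\mu(t,\cdot)=\nu_{k-1}*G_{t_{k-1},t}$ and $g(t,\cdot)=G_{0,t}$. By telescoping,

$$\mu(t,\cdot)-g(t,\cdot)=\sum_{l=1}^{k-1}G_{t_l,t}*(\nu_l-u_l)=\sum_{l=1}^{k-1}\sum_{i,j}\partial_i\partial_jG_{t_l,t}*\Lambda^l_{ij}.$$

Truncate and mollify the space-time measures $\sum_l\delta_{t_l}\otimes\Lambda_{ij}^l$ to obtain $f_{ij}^N\in C_c^\infty$ with $L^1$ norm at most $\beta$. If $t$ is not a mesh point, the kernel is bounded and uniformly continuous in $(t',y)$ for $t'$ near the mesh points. Hence $\sum_{i,j}T_{ij}f_{ij}^N\to\mu-g$ at such $t$ and all $x$. By (11) and Fatou's lemma, on $(0,1)\times\mathbb R^d$,

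$$\operatorname{vol}\{|\mu-g|>\lambda\}\le C\beta/\lambda.$$

Now we use positivity. Both $\mu(t,\cdot)$ and $g(t,\cdot)$ are probability densities, and $(g-\mu)^+\le g$. Therefore

$$\frac12\iint|\mu-g|=\iint(g-\mu)^+\le\int_0^\infty\min\Big\{\frac{C\beta}\lambda,\operatorname{vol}\{g>\lambda\}\Big\}d\lambda\le C\sqrt\beta\int_0^\infty\Big(\frac{\operatorname{vol}\{g>\lambda\}}\lambda\Big)^{1/2}d\lambda.$$

The last integral is bounded by Markov's inequality, since $\iint g^p\le C$ for $p=1/2$ and for $p=1+1/d$.

Finally, $u_k-G_{0,t_k}=G_{t,t_k}*(\mu-g)(t,\cdot)$ for $t\in(t_{k-1},t_k)$. Convolution with a probability density does not increase the $L^1$ norm, and the lemma follows. ∎

Let $\sigma:\mathbb R^m\to\mathbb R^d$ be the projection onto the first $d\le m$ coordinates. The Gaussian Sobolev space consists of the functions that are square integrable, together with their weak gradients, for the standard Gaussian measure.

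**Lemma 3.** *Let $\xi\sim N(0,I_m)$. There are $\eta_1,p_0,K_1>0$, depending only on $d,m$, with the following property. If $f:\mathbb R^m\to\mathbb R^d$ belongs to the Gaussian Sobolev space and $\mathbb E|f(\xi)|^2+\mathbb E|\nabla f(\xi)|^2\le\eta_1^2$, then for all Borel $H\subset\mathbb R^d$,*

$$\mathbb P(\sigma\xi+f(\xi)\in H)\le1-p_0+K_1\mathbb P(\sigma\xi\in H).$$

**Proof.** Let $\chi$ be a smooth cutoff equal to one on the unit ball $\mathbb B$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla(\chi f)|$, so that $\|\mathcal M\|_{L^2(\mathbb R^m)}\le C\eta_1$. For $w,w'\in\mathbb B$ outside a null set, we have (see [11])

$$|f(w)-f(w')|\le C|w-w'|(\mathcal M(w)+\mathcal M(w')).$$

For small $\eta_1$ there is consequently a Borel set $S\subset\mathbb B$, of at least half the volume of $\mathbb B$, on which $|f|\le1$ and $f$ is $\frac12$-Lipschitz. In particular $\mathbb P(\xi\in S)\ge p_0$.

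On $S$ the map $w\mapsto w+(f(w),0)$ is bounded by $2$ and has a $2$-Lipschitz inverse. Hence

$$\operatorname{vol}\{w\in S:\sigma w+f(w)\in H\}\le2^m\operatorname{vol}\{v\in2\mathbb B:\sigma v\in H\}\le C\,\mathbb P(\sigma\xi\in H).$$

The Gaussian density is bounded, so the assertion follows. ∎

**Proposition 3.** *There are $\eta_0,c_0>0$, depending only on $d,m$, with the following property. Let $\pi$ be a mesh and let $\xi_1,\dots,\xi_n$ be independent $N(0,I_m)$ vectors. Let $F(\xi_1,\dots,\xi_n)\in\mathbb R^d$ belong to the Gaussian Sobolev space, and assume that*

$$\sum_{k=1}^n\big\|\mathbb E(\nabla_{\xi_k}F\mid\xi_1,\dots,\xi_k)-\sqrt{h_k}\,\sigma\big\|_2^2\le\eta_0^2.\tag{12}$$

*Then every $M$-state algorithm with inputs $\xi_k$ has error $e\ge c_0\min\{1,|\pi|^{-1/2}M^{-1/d}\}$.*

**Proof.** We may assume that $\mathbb EF=0$ and $e\le\eta_0\le1$. In the notation of Lemma 1, write

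$$U_k=A_{k-1}+\sqrt{h_k}\,\sigma\xi_k,\qquad V_k=U_k+\sqrt{h_k}\,f_k,\qquad f_k=f_k(Z_{k-1},\xi_k).$$

Then $\mathbb E(f_k\mid Z_{k-1})=0$. Since $Z_{k-1}$ depends only on $\xi_1,\dots,\xi_{k-1}$,

$$\sqrt{h_k}\,\nabla_{\xi_k}f_k=\mathbb E(\nabla_{\xi_k}F\mid Z_{k-1},\xi_k)-\sqrt{h_k}\,\sigma.$$

Put $\theta_k=\|f_k\|_2^2+\|\nabla_{\xi_k}f_k\|_2^2$. By (12), Jensen's inequality and the Gaussian Poincaré inequality,

$$\sum_kh_k\theta_k\le2\eta_0^2.\tag{13}$$

We apply Lemma 2 with $\mathsf c=I$ and $\nu_k=\operatorname{law}A_k$, so that $u_k$ is the density of $U_k$. If $|D^2\phi|\le1$, then $\mathbb E(f_k\mid Z_{k-1})=0$ gives

$$|\mathbb E\phi(V_k)-\mathbb E\phi(U_k)|=\sqrt{h_k}\,\Big|\mathbb E\int_0^1\big(\nabla\phi(U_k+\lambda\sqrt{h_k}f_k)-\nabla\phi(A_{k-1})\big)\cdot f_k\,d\lambda\Big|\le h_k\big(\sqrt{d\,\theta_k}+\theta_k\big).$$

Together with (6), (10) and (13), this yields $\beta\le C\eta_0$. Thus the numbers $\tau_k=\|u_k-\gamma_{t_kI}\|_{L^1}$ satisfy

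$$\sum_kh_k\tau_k\le C\sqrt{\eta_0}.\tag{14}$$

If $t_k\ge1/2$, then $\gamma_{t_kI}\le1$, so $\mathbb P(U_k\in H)\le\operatorname{vol}H+\tau_k$. Conditionally on $Z_{k-1}$, Lemma 3 applies to $f_k$, except on an event of probability at most $\theta_k/\eta_1^2$. Therefore

$$\mathbb P(V_k\in H)\le1-p_0+\theta_k/\eta_1^2+K_1(\operatorname{vol}H+\tau_k).\tag{15}$$

Call $k$ *good* if $t_k\ge1/2$ and $\theta_k/\eta_1^2+K_1\tau_k\le p_0/4$. By (13) and (14), for small $\eta_0$ the good steps have total length at least $1/4$. There are thus at least $1/(4|\pi|)$ of them.

For good $k$, let $H$ be the union of the balls of radius $c_1M^{-1/d}$ around the at most $M$ values of $A_k$. Choose $c_1$ so that $K_1\operatorname{vol}H\le p_0/4$. By (15),

$$\mathbb P\big(|V_k-A_k|\ge c_1M^{-1/d}\big)\ge p_0/2.$$

Now (6) gives $e^2\ge p_0c_1^2M^{-2/d}/(8|\pi|)$. ∎

**Proof of Theorem 1.** The support of the image of $dt\otimes\mathbb P$ under $X$ contains a matrix of rank $d$. After multiplying $F$ by an invertible matrix and rotating $W$, we may assume that this matrix is $\sigma$.

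Put $\eta=\eta_0/6$. Choose an $L^2$ Lebesgue point $t_*<1$ of $t\mapsto X(t)\in L^2(\Omega)$ for which the event $\Omega_0=\{|X(t_*)-\sigma|<\eta\}\in\Sigma_{t_*}$ has positive probability. For some $h>0$,

$$\int_{t_*}^{t_*+h}\mathbb E\big(\mathbf 1_{\Omega_0}|X(t)-\sigma|^2\big)\,dt\le4\eta^2h\,\mathbb P(\Omega_0).\tag{16}$$

Split each $W^{(k)}$ into $\xi_k=\Delta W_k/\sqrt{h_k}$ and an independent Brownian bridge. Let $\mathcal G_k$ be generated by $\xi_1,\dots,\xi_k$ and by all $n$ bridges. Put $X^\pi(t)=\mathbb E(D_tF\mid\mathcal G_k)$ for $t\in(t_{k-1},t_k]$.

We claim that $X^\pi\to X$ in $L^2(dt\otimes\mathbb P)$ as $|\pi|\to0$. For $H\in L^2$, the variable $H^\pi=\mathbb E(H\mid\xi_1,\dots,\xi_n)$ tends to $H$. Moreover $\mathbb E(H^\pi\mid\mathcal G_k)=\mathbb E(H^\pi\mid\Sigma_{t_k})$. Hence

$$\|\mathbb E(H\mid\mathcal G_k)-\mathbb E(H\mid\Sigma_{t_k})\|_2\le2\|H-H^\pi\|_2.$$

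Take $H=D_tF$. The claim follows from right continuity of the filtration and dominated convergence.

For sufficiently small $|\pi|$, (16) therefore holds for $X^\pi$ with $9$ in place of $4$. Also, there are mesh points $t_i<t_j$ in $[t_*,t_*+h]$ with $\ell=t_j-t_i\ge h/2$. Since $\Omega_0\in\mathcal G_i$, Markov's inequality shows that with probability at least $\mathbb P(\Omega_0)/2$,

$$\frac1\ell\int_{t_i}^{t_j}\mathbb E\big(|X^\pi(t)-\sigma|^2\mid\mathcal G_i\big)\,dt\le36\eta^2=\eta_0^2.\tag{17}$$

Fix $\xi_1,\dots,\xi_i$ and the bridges so that (17) holds. For almost every such choice, $\bar F=\ell^{-1/2}\mathbb E(F\mid\mathcal G_j)$ is a Gaussian Sobolev function of $\xi_{i+1},\dots,\xi_j$, with

$$\mathbb E(\nabla_{\xi_k}\bar F\mid\mathcal G_k)=(\ell h_k)^{-1/2}\int_{t_{k-1}}^{t_k}X^\pi(t)\,dt.$$

Indeed, $\nabla_{\xi_k}F=h_k^{-1/2}\int_{t_{k-1}}^{t_k}D_tF\,dt$ for smooth cylindrical $F$, and this extends by closure. By the Cauchy–Schwarz inequality, (17) implies (12) for $\bar F$ and the mesh with steps $h_k/\ell$.

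With the fixed data, $Z_i,\dots,Z_j$ is an $M$-state algorithm with inputs $\xi_{i+1},\dots,\xi_j$, and $\mathbb E(\psi(Z_n)\mid\mathcal G_j)$ is a function of $Z_j$. Jensen's inequality and Proposition 3 now give

$$\|F-\psi(Z_n)\|_2^2\ge\tfrac12\mathbb P(\Omega_0)\,\ell\,c_0^2\min\{1,\;\ell\,|\pi|^{-1}M^{-2/d}\}.$$

Since $\ell\ge h/2$, the proof is complete. ∎

## 5. Minimal errors and optimality

### 5.1. Stochastic differential equations

**Theorem 2.** *Let $Y$ solve (2), and assume that $b(1,Y(1))$ has rank $d$ with positive probability. Then, for $n\ge n_0$ and all $M\ge1$,*

$$e_{n,M}(Y(1))=\Theta\Big(e_{n,\infty}(Y(1))+\min\{1,\sqrt n\,M^{-1/d}\}\Big),$$

*where $n_0$ and the constants depend on the equation.*

**Proof.** The upper bound follows from Proposition 2 and $e_{n,M}\le\|Y(1)\|_2$. Clearly $e_{n,M}\ge e_{n,\infty}$. It remains to check the rank assumption of Theorem 1.

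Let $X$ be the integrand of $Y(1)$ in (1), and put $H=\int_{1-h}^1a(t,Y(t))\,dt$. Computing $Y(1)-\mathbb E(Y(1)\mid\Sigma_{1-h})$ from (1) and from (2) gives

$$\int_{1-h}^1\big(X(t)-b(t,Y(t))\big)\,dW(t)=H-\mathbb E(H\mid\Sigma_{1-h}).$$

The right side has $L^2$ norm $O(h)$. By the Itô isometry and continuity,

$$\frac1h\int_{1-h}^1\|X(t)-b(1,Y(1))\|_2^2\,dt\to0\qquad(h\to0).$$

The matrices of rank less than $d$ form a closed set. If $X$ belonged to it almost everywhere, then so would $b(1,Y(1))$, contrary to the assumption. ∎

Minimizing over $n$ gives the following consequence.

**Corollary 1.** *In Theorem 2, suppose that $e_{n,\infty}(Y(1))=\Theta(n^{-\alpha})$ with $\alpha>0$. Then*

$$\inf_ne_{n,M}(Y(1))=\Theta\big(M^{-2\alpha/(d(2\alpha+1))}\big).$$

*The least number of bits that achieves error $\varepsilon$ on some equidistant mesh is $d(1+\frac1{2\alpha})\log_2(1/\varepsilon)+O(1)$.*

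**Remark 1.** For the Clark–Cameron equation [7], $dY_1=dW_1$, $dY_2=Y_1\,dW_2$, we have $d=2$ and $\alpha=1/2$. Storing the result to accuracy $\varepsilon$ takes $2\log_2(1/\varepsilon)+O(1)$ bits, whereas computing it takes $4\log_2(1/\varepsilon)+O(1)$ bits. All stored bits count, including any compensation terms.

### 5.2. The asymptotic constant

**Theorem 3.** *Let $X:[0,1]\to\mathbb R^{d\times m}$ be deterministic, continuous and of rank $d$ at every point. Put $F=\mathcal I(X,W)$ and $\Gamma_X(t)=\int_0^tXX^{\mathsf T}$. If $n\to\infty$ and $\sqrt n\,M^{-1/d}\to0$, then*

$$e_{n,M}(F)^2-e_{n,\infty}(F)^2\sim J_d\,nM^{-2/d}\int_0^1\big(\det\Gamma_X(t)\big)^{1/d}dt.$$

*This asymptotic value is attained by recursive quantization.*

**Proof.** Let $\bar X_k$ be the mean of $X$ over the $k$th step, and let $\bar F=\sum_k\bar X_k\Delta W_k$. The variable $F-\bar F$ is centred and independent of the increments, and its norm is $e_{n,\infty}(F)$.

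Apply Lemma 1 to $\bar F$. Here $V_k=A_{k-1}+\bar X_k\Delta W_k$, so the first sum in (6) vanishes. With the optimal output, the squared error for $F$ is $e_{n,\infty}^2+S$, where

$$S=\sum_k\|V_k-A_k\|_2^2\ge\sum_kD_M(u_k),\qquad u_k=\operatorname{law}V_k.\tag{18}$$

By (9), equality holds for recursive quantization with targets $\sum_{i\le k}\bar X_i\Delta W_i$.

For every algorithm, $\|V_k\|_4\le\|\bar F\|_4\le C$. By (3), recursive quantization has $S\le CnM^{-2/d}$. We may thus restrict attention to algorithms that satisfy this bound, and for them $S\to0$ uniformly.

Use Lemma 2 with $\nu_k=\operatorname{law}A_k$ and $\mathsf c=\bar X_k\bar X_k^{\mathsf T}$ on the $k$th step. These matrices are uniformly elliptic for large $n$, and $\beta\le S/2$ by (10). Since $\Gamma(0,t_{\lceil nt\rceil})\to\Gamma_X(t)$, the function

$$\theta(t)=\|u_{\lceil nt\rceil}-\gamma_{\Gamma_X(t)}\|_{L^1}$$

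tends to zero in $L^1(0,1)$, uniformly over these algorithms.

Let $\nu,\nu'$ be probability densities with bounded fourth moments. Use $\nu\le\nu'+(\nu-\nu')^+$, take the union of optimal sets for the two summands, and apply (3). This gives

$$D_{M_1+M_2}(\nu)\le D_{M_1}(\nu')+CM_2^{-2/d}\|\nu-\nu'\|_{L^1}^{1/2}.$$

Fix $\eta\in(0,1/2)$ and put $M'=\lceil\eta M\rceil$. Applying this inequality in both directions, we obtain

$$D_{M+M'}(\gamma_{\Gamma_X(t)})-\frac{C\theta(t)^{1/2}}{M'^{\,2/d}}\le D_M(u_{\lceil nt\rceil})\le D_{M-M'}(\gamma_{\Gamma_X(t)})+\frac{C\theta(t)^{1/2}}{M'^{\,2/d}}.$$

Multiply by $M^{2/d}$ and integrate over $t$. Pass to the limit by (4) and dominated convergence, which is justified by (3), and then let $\eta\to0$. We find that

$$n^{-1}M^{2/d}\sum_kD_M(u_k)\to J_d\int_0^1(\det\Gamma_X(t))^{1/d}\,dt$$

uniformly over the algorithms considered. In view of (18), this proves both assertions. ∎

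### 5.3. The analytic noise model

In this model the algorithm receives current values of $W$ without having to store them. Theorem 1 therefore does not apply, and we use an entropy argument.

**Theorem 4.** *Let $\varrho\in(0,1]$, $2\le r<q<\infty$, $L>0$ and $s\ge0$. Uniformly in $n,M\ge1$ and $\delta_1,\delta_2\in[0,1]$,*

$$e^{(r)}_{n,M}(\delta_1,\delta_2)=\Theta\big(n^{-\varrho}+\delta_1+\delta_2+M^{-2\varrho/(2\varrho+1)}\big).$$

*This order is attained by the rounded Riemann–Maruyama quadrature of Proposition 1 with $\min\{n,\lfloor M^{2/(2\varrho+1)}\rfloor\}$ steps.*

**Proof.** The upper bound follows from (7) and Proposition 1. Let $e$ be the error of an arbitrary algorithm. It suffices to use $L^2$ errors in the lower bound.

*Step 1: the noise terms.* These two-point arguments are known; compare [12, 13]. The integrands $0$ and $\min\{1,L\}\delta_1$ can both be observed as $\tilde X=0$. Hence $e\ge c\delta_1$.

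Next take $X=\tilde X=L$. Let $g(w)$ be the output for the observed path $w$, minus $Lw(1)$. The admissible paths $W$ and $\tilde W(t)=W(t)+\delta_2t$ give $\|g(W)\|_2\le e$ and $\|g(\tilde W)+L\delta_2\|_2\le e$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, $\mathbb E|g(\tilde W)|\le\exp(\delta_2^2/2)\|g(W)\|_2$. Thus $L\delta_2\le3e$.

*Step 2: a difficult integrand.* There is a deterministic $x\in F_L^{\varrho,r,q}$ such that, for all $0\le t<t'\le1$,

$$c(t'-t)^{1+2\varrho}\le v(t,t'):=\min_{y\in\mathbb R}\int_t^{t'}(x-y)^2\le C(t'-t)^{1+2\varrho}.\tag{19}$$

For $\varrho=1$ take $x(t)=Lt$. For $\varrho<1$ take a small multiple of the $\varrho$-Hölder function $\sum_{j\ge0}N^{-j\varrho}\cos(N^jt)$, with $N$ large.

To check the lower estimate, let $j$ be the least index with $2\pi N^{-j}\le t'-t$. On one period of the $j$th term, that term has standard deviation $N^{-j\varrho}/\sqrt2$. The later terms sum to at most $N^{-j\varrho}/(N^\varrho-1)$ in absolute value. The earlier terms vary by at most $2\pi N^{-j\varrho}/(N^{1-\varrho}-1)$. For large $N$ this proves (19).

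Give the algorithm exact data for $F=\mathcal I(x,W)$, and fix $\zeta$. Apply Lemma 1 with inputs $W^{(k)}$ and states $(Z_k,W(t_k))$. Then $F_k=\int_0^{t_k}x\,dW$, and the final $\varepsilon_k$ has norm at most $e$.

Note that $v(t,t')$ is the conditional variance of $\int_t^{t'}x\,dW$ given $W(t')-W(t)$. Since $A_k-A_{k-1}$ depends only on mesh values of $W$,

$$\|\varepsilon_k-\varepsilon_{k-1}\|_2^2\ge v(t_{k-1},t_k)\ge ch_k^{1+2\varrho}.\tag{20}$$

Summing and using (5), we get $e\ge cn^{-\varrho}$.

*Step 3: a time and a sequence of scales.* Choose $k$ minimizing $\|\varepsilon_k\|_2^2-2e^2t_k$. The minimum is at most $-e^2$, so $t_k\ge1/2$. Put $\tau_j=t_k-t_j$. By (5) and minimality,

$$\|\varepsilon_k-\varepsilon_j\|_2^2\le2e^2\tau_j\qquad(j\le k).\tag{21}$$

By (5), (20) and (21), $ch_{j+1}^{1+2\varrho}\le2e^2\tau_j$ for $j<k$. Hence, for a sufficiently large constant $K$,

$$\tau_{j+1}\ge\tau_j/2\quad\text{whenever}\quad\tau_j\ge\tau_*:=Ke^{1/\varrho}.$$

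If $\tau_*>1/4$, then $e\ge c$ and we are done. Otherwise let $j_0=0$. As long as $\tau_{j_l}\ge2\tau_*$, let $j_{l+1}$ be the first index with $\tau_{j_{l+1}}\le\tau_{j_l}/2$. The numbers $s_l=\tau_{j_l}$ then satisfy $s_l/4\le s_{l+1}\le s_l/2$. The construction ends at an index $J$ with $s_J<2\tau_*$.

*Step 4: the information at each scale.* Let $\mathcal H_l$ be generated by $W|_{[0,t_{j_l}]}$ and $W(t_k)$. The variable $R_l=F_k-\mathbb E(F_k\mid\mathcal H_l)$ is Gaussian and independent of $\mathcal H_l$, with variance $v_l=v(t_{j_l},t_k)$.

The difference $G_l=R_l-R_{l+1}$ is Gaussian and $\mathcal H_{l+1}$-measurable. It is independent of $\mathcal H_l$ and of $R_{l+1}$. Its variance is $g_l=v_l-v_{l+1}\ge v(t_{j_l},t_{j_{l+1}})$. By (19), the numbers $g_l,v_l,v_{l+1}$ are all of order $s_l^{1+2\varrho}$.

The variable

$$\hat R_l=R_l-(\varepsilon_k-\varepsilon_{j_l})=A_k+\varepsilon_{j_l}-\mathbb E(F_k\mid\mathcal H_l)$$

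is determined by $Z_k$ and $\mathcal H_l$. Since $\|G_l-(g_l/v_l)R_l\|_2^2=g_lv_{l+1}/v_l$, (21) implies

$$\|G_l-(g_l/v_l)\hat R_l\|_2\le(g_lv_{l+1}/v_l)^{1/2}\big(1+Ce\,s_l^{-\varrho}\big).$$

Write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. The Gaussian law maximizes differential entropy for a given variance. Therefore

$$\mathsf H(Z_k\mid\mathcal H_l)-\mathsf H(Z_k\mid\mathcal H_{l+1})\ge\mathsf I(Z_k;G_l\mid\mathcal H_l)\ge\tfrac12\log\frac{v_l}{v_{l+1}}-Ce\,s_l^{-\varrho}.$$

Sum over $l<J$. The last terms add up to at most $Ce\,\tau_*^{-\varrho}\le C$, so

$$\log M\ge\tfrac12\log\frac{v_0}{v_J}-C\ge\Big(1+\frac1{2\varrho}\Big)\log\frac1e-C.$$

This is the required bound $e\ge cM^{-2\varrho/(2\varrho+1)}$. ∎

## 6. Conclusions

For one-pass computation from Wiener increments, under the regularity and rank assumptions of Theorem 1, no number format or rounding rule improves on the square-root accumulation of errors. In the smooth analytic noise model, error $\varepsilon$ can be reached with data of precision of order $\varepsilon$, but it requires $(1+\frac1{2\varrho})\log_2(1/\varepsilon)+O(1)$ bits of state.

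The lower bounds do not cover algorithms that reread the path, read it out of time order, or choose their steps adaptively. We also leave open the exact constant for nonlinear SDEs and the sharp order when the rank condition fails.

## References

1. W. K. Allard, An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled, *Proc. Sympos. Pure Math.* **44** (1986), 1–28.
2. A. Arciniega, E. Allen, Rounding error in numerical solution of stochastic differential equations, *Stoch. Anal. Appl.* **21** (2003), 281–300.
3. M. Baranek, A. Kałuża, P. M. Morkisz, P. Przybyłowicz, M. Sobieraj, On the randomized Euler algorithm under inexact information, arXiv:2307.04718.
4. M. Braverman, S. Garg, D. P. Woodruff, The coin problem with applications to data streams, *FOCS* 2020; ECCC TR20-139.
5. M. Braverman, S. Garg, O. Zamir, Tight space complexity of the coin problem, *FOCS* 2021; ECCC TR21-083.
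6. D. Brouwer, On the accumulation of errors in numerical integration, *Astron. J.* **46** (1937), 149–153.
7. J. M. C. Clark, R. J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, *Lecture Notes in Control and Inform. Sci.* **25**, Springer, 1980, 162–171.
8. R. R. Coifman, G. Weiss, *Analyse harmonique non-commutative sur certains espaces homogènes*, Lecture Notes in Math. 242, Springer, 1971.
9. M. P. Connolly, N. J. Higham, T. Mary, Stochastic rounding and its probabilistic backward error analysis, *SIAM J. Sci. Comput.* **43** (2021), A566–A585.
10. G. De Philippis, F. Rindler, On the structure of $\mathcal A$-free measures and applications, *Ann. of Math.* **184** (2016), 1017–1039.
11. P. Hajłasz, Sobolev spaces on an arbitrary metric space, *Potential Anal.* **5** (1996), 403–415.
12. A. Kałuża, P. M. Morkisz, P. Przybyłowicz, Optimal approximation of stochastic integrals in analytic noise model, arXiv:1812.10708.
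13. P. M. Morkisz, P. Przybyłowicz, M. Wiącek, Error of randomized Milstein scheme for scalar SDEs with noisy information about coefficients and Wiener process, arXiv:2607.29578.
14. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
15. G. Pagès, A. Sagna, Recursive marginal quantization of the Euler scheme of a diffusion process, *Appl. Math. Finance* **22** (2015), 463–498; arXiv:1304.2531.
16. G. Pagès, A. Sagna, Weak and strong error analysis of recursive quantization: a general approach with an application to jump diffusions, *IMA J. Numer. Anal.* **41** (2021).
17. O. Sheridan-Methven, M. B. Giles, Rounding error using low precision approximate random variables, *SIAM J. Sci. Comput.* **46** (2024).
18. E. M. Stein, *Harmonic Analysis*, Princeton Univ. Press, 1993.
19. Y. Yang, P. Grover, S. Kar, Rate distortion for lossy in-network linear function computation and consensus: distortion accumulation and sequential reverse water-filling, *IEEE Trans. Inform. Theory* **63** (2017); arXiv:1601.06224.
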